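# A one-flip proof that counting queries are private under partial knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact count can protect an individual when the attacker is unsure about the other records. Desfontaines, Mohammadi, Krahmer and Basin showed that this holds with exponentially small $\delta$ for independent records with unequal probabilities. They obtained the result by a reduction to privacy amplification by shuffling.

We give a direct proof. One change of variables, which flips a single record, bounds $\delta$ by an expectation that factors over the records. The argument computes no likelihood ratio and invokes no concentration theorem. It gives $\delta\le\exp(-(1-e^{-\varepsilon})^2\sigma^2/2)$ for every $\varepsilon\ge0$, where $\sigma^2$ is the variance of the count of the other records.

This implies the original closed-form guarantee, with a better constant and without its side condition. The same two steps yield the theorem's numerical criterion, whose printed form needs a correction.

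## 1 Introduction

Differential privacy protects a record even from an attacker who knows all the others, so it rules out publishing an exact count. Against a less informed attacker, the unknown records can play the role of noise.

Take a referendum in which voters act independently, each with their own probability of voting "Yes". Let $S$ be the number of "Yes" votes cast by everyone except the attacker's target. The attacker sees either $S$ or $S+1$. The main quantitative result of [DMKB19], its Theorem 3, says that these two cases are hard to tell apart.

The proof of that theorem recasts the votes as the outputs of a shuffled randomized response protocol, and then adapts an existing analysis of the protocol. Can one compare $S$ and $S+1$ directly? And must the guarantee be governed by the most predictable voter, as it is in that theorem?

### 1.1 Approach and contributions

First, we compare $S$ with $S+1$ by turning one "No" into a "Yes". Summing over the possible flips gives an inequality valid for arbitrary probabilities (Lemma 1).

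Second, we bound the error term of this inequality by a product with one factor per voter (Theorem 1). These two steps are the entire proof of the closed-form guarantee.

Third, we treat the numerical criterion in the same theorem. It is false as printed (Example 1). We prove the version that the original reduction supports, and show that the stated closed form implies it (Theorem 2).

Finally, we recover the extension to several candidates, and add a short proof of the companion theorem on thresholding.

### 1.2 Related work

Noiseless counts were analyzed in [BBG+11] and [GK17]. For unequal probabilities, the normal approximation in [GK17] gives $\delta$ of order $n^{-1/2}$.

The exponential bound of [DMKB19] rests on the proof of Theorem 3.1 in [BBGN19], which is the simplest earlier route we know. That proof reveals to the attacker which users answered at random, and computes the likelihood ratio of this enlarged view. It then controls the ratio with a union bound and two multiplicative Chernoff bounds. The analyses in [CSU+19] and [FMT21] also begin by decomposing each record as a mixture. Shuffling with user-dependent parameters is studied in [CCG24], and precise asymptotics in the Poisson limit appear in [Shv26].

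Our ingredients have precedents. Counting the edges between adjacent levels of the cube in two ways goes back at least to Sperner. Dümbgen and Wellner [DW20, Eq. (6)] use such a count, with the same weights as ours, to express ratios of consecutive probabilities of $S$ in a study of Poisson approximation. Our second step is an exponential-moment calculation in the style of Bernstein and Chernoff. Bounding $\delta$ through a single sum of independent variables also occurs in [BBGN19, Section 5]. Our contribution is the observation that the weighted count bounds $\delta$ directly, and that its weights make the variance appear exactly in the exponential moment.

### 1.3 Background on existing definitions

Throughout, the database $D$ has $n\ge2$ independent records. The attacker's knowledge $B$ consists of a fixed set of records that excludes the target. We write $z_+=\max(z,0)$, and for $\varepsilon\ge0$ we set
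$$r=e^{-\varepsilon},\qquad t=1-e^{-\varepsilon}\le\varepsilon .$$

**Definition 1 (Indistinguishability).** For discrete random variables $W$ and $W'$, let
$$\Delta_\varepsilon(W,W')=\max_A\big(\mathbb P[W\in A]-e^\varepsilon\,\mathbb P[W'\in A]\big).$$
They are *$(\varepsilon,\delta)$-indistinguishable* if $\Delta_\varepsilon(W,W')$ and $\Delta_\varepsilon(W',W)$ are both at most $\delta$.

**Definition 2 (Active and passive partial knowledge [DMKB19]).** For a mechanism $\mathcal M$, consider
$$\Delta_\varepsilon\big(\mathcal M(D)_{|D(i)=a,\,B=\hat B},\ \mathcal M(D)_{|D(i)=a',\,B=\hat B}\big).$$
The mechanism is *$(\varepsilon,\delta)$-APKDP* if this quantity is at most $\delta$ for all $i,a,a',\hat B$. It is *$(\varepsilon,\delta)$-PPKDP* if the average of this quantity over $\hat B$ is at most $\delta$ for all $i,a,a'$.

## 2 Counting queries

In this section, $D(j)$ is $1$ with probability $p_j$ and $0$ with probability $q_j=1-p_j$, and $\mathcal M(D)=\sum_jD(j)$. Known records only shift the output by a constant, so, as in [DMKB19], we take $B$ to be empty.

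Fix the target, relabel the other records as $x_1,\dots,x_m$ with $m=n-1$, and let $S=\sum_jx_j$. We must compare $S+1$ with $S$.

It suffices to bound $\Delta_\varepsilon(S+1,S)$. Indeed, let $S'=m-S$ be the sum of the complemented bits. The map $k\mapsto m+1-k$ shows that $\Delta_\varepsilon(S,S+1)=\Delta_\varepsilon(S'+1,S')$. Complementing exchanges $p_j$ and $q_j$, which changes neither the hypotheses nor the bounds of Theorems 1 and 2.

### 2.1 The existing statement

Theorem 3 of [DMKB19] assumes $\lambda<p_j<1-\lambda$ for all $j$, where $\lambda>0$. It asserts $(\varepsilon,\delta)$-APKDP under a numerical criterion. It adds that, for $\varepsilon\le1$, the criterion is met when
$$\varepsilon\ge\max\left(\sqrt{\frac{14\ln(1/\delta)}{\lambda(n-1)}},\ \frac{27}{\lambda(n-1)}\right).\tag{1}$$
The criterion is printed as $\delta\ge\mathbb P[X/Y\ge\varepsilon]$, for independent $X,Y\sim\mathrm{Bin}(n-1,2\lambda)$. This does not imply privacy, even if the threshold $\varepsilon$ is read as $e^\varepsilon$.

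**Example 1.** Let $n=2$, $\lambda=0.1$ and $p_1=p_2=1/8$. The event $X=0,\ Y=1$ has probability $0.16$, so both readings allow $\delta=0.84$ for every $\varepsilon>0$. But the output $0$ has probability $7/8$ when the target is $0$, and is impossible when the target is $1$. Hence $\delta\ge0.875$ is necessary.

The argument that [DMKB19] invokes, from [BBGN19] with $k=2$ and $\gamma=2\lambda$, leads instead to
$$\delta\ge\mathbb P[X+1\ge e^\varepsilon Y],\qquad (X,Y,m-X-Y)\sim\mathrm{Multinomial}(m;\lambda,\lambda,1-2\lambda).\tag{2}$$
Here it is $X+Y$ that has distribution $\mathrm{Bin}(n-1,2\lambda)$. We take (2) as the intended criterion. Condition (1) needs no correction.

### 2.2 Flipping one record

Give each zero the weight $p_j$ and each one the weight $q_j$, and let
$$U(x)=\sum_{j:\,x_j=0}p_j,\qquad V(x)=\sum_{j:\,x_j=1}q_j .$$
Both totals have mean $\sum_jp_jq_j$, so their ratio should be close to $1$. The next lemma shows that this is all that privacy requires.

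**Lemma 1.** *If $c>0$ and $c\ge q_j$ for all $j$, then*
$$\Delta_\varepsilon(S+1,S)\le\mathbb E\left[\Big(1-\frac{e^\varepsilon U}{V+c}\Big)_+\right].$$

*Proof.* Let $\pi(x)$ be the probability of $x\in\{0,1\}^m$. If $y$ is obtained from $x$ by changing $x_j=0$ to $1$, then
$$\pi(x)\,p_j=\pi(y)\,q_j,\qquad S(y)=S(x)+1,\qquad V(y)=V(x)+q_j .$$
Expand $U$ as a sum over $j$ and change variables from $(x,j)$ to $(y,j)$. For any set $A$, this gives
$$\mathbb E\left[\frac{U}{V+c}\,\mathbf 1_{S+1\in A}\right]=\sum_{y:\,S(y)\in A}\pi(y)\sum_{j:\,y_j=1}\frac{q_j}{V(y)-q_j+c}\ \le\ \mathbb P[S\in A].$$
The inequality holds because the numerators of the inner sum add up to $V(y)$, while each denominator is positive and at least $V(y)$. Therefore
$$\mathbb P[S+1\in A]-e^\varepsilon\,\mathbb P[S\in A]\le\mathbb E\left[\Big(1-\frac{e^\varepsilon U}{V+c}\Big)\mathbf 1_{S+1\in A}\right],$$
and passing to the positive part proves the lemma. ∎

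### 2.3 The closed-form bound

**Theorem 1.** *For any probabilities $p_j$ and any $\varepsilon\ge0$, the variables $S$ and $S+1$ are $(\varepsilon,\delta_0)$-indistinguishable, where*
$$\delta_0=\prod_{j=1}^m\Big(1-\frac{t^2p_jq_j}{2}\Big)\le e^{-t^2\sigma^2/2},\qquad\sigma^2=\sum_{j=1}^mp_jq_j .$$
*In particular, if $\lambda<p_j<1-\lambda$ for all $j$ and $\varepsilon\le1$, then $\mathcal M$ is $(\varepsilon,\delta)$-APKDP whenever*
$$\varepsilon\ge\sqrt{\frac{11\ln(1/\delta)}{\lambda(n-1)}},$$
*and hence whenever (1) holds.*

*Proof.* Take $c=1$ in Lemma 1 and put $Z=V-e^\varepsilon U$. The integrand equals $(1+Z)_+/(1+V)$. It is at most $1$ and at most $e^Z$, so it is at most $e^{sZ}$ for every $s\in[0,1]$. Choosing $s=rt$ gives
$$\Delta_\varepsilon(S+1,S)\le\mathbb E\big[e^{t(rV-U)}\big].$$

On $[0,t]$, the functions $z\mapsto e^{rz}$ and $z\mapsto e^{-z}$ have second derivative at most $1$; for the first, $r^2e^{rz}\le e^{-2\varepsilon}e^{\varepsilon}$. By independence and Taylor's formula,
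$$\begin{aligned}
\mathbb E\big[e^{t(rV-U)}\big]&=\prod_j\big(p_je^{rtq_j}+q_je^{-tp_j}\big)\\
&\le\prod_j\Big(p_j\big(1+rtq_j+\tfrac12t^2q_j^2\big)+q_j\big(1-tp_j+\tfrac12t^2p_j^2\big)\Big)\\
&=\prod_j\big(1-\tfrac12t^2p_jq_j\big),
\end{aligned}\tag{3}$$
where the last line uses $p_j+q_j=1$ and $r-1=-t$. This proves the first claim.

For $\varepsilon\le1$, concavity gives $t\ge(1-1/e)\varepsilon\ge0.63\,\varepsilon$, so
$$t^2/4\ge\varepsilon^2/11.\tag{4}$$
Since $p_jq_j\ge\lambda/2$, we get $\delta_0\le e^{-\varepsilon^2\lambda m/11}\le\delta$. ∎

This proof does without the mixture decomposition, the shuffler, the enlarged view and its likelihood ratio. The product (3) replaces the union bound and both Chernoff bounds. The side condition $\varepsilon\ge27/(\lambda m)$, which pays for the target's own vote in [BBGN19], is absorbed by the inequality $1+Z\le e^Z$.

The bound also depends on the total variance, so a single predictable voter has little effect on it. One test case in [DMKB19] has $n=10{,}000$, one probability equal to $0.05$, and all others equal to $0.5$. At $\varepsilon=0.2$, condition (1) gives $\delta\approx0.24$, while Theorem 1 gives $\delta<10^{-17}$.

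**Remark.** The constant $1/2$ in the exponent cannot be increased. Let $p_j=\mu/m$ and $m\to\infty$, so that $S$ tends to a Poisson variable of mean and variance $\mu$. Fix $\varepsilon>0$ and put $k=\lfloor r\mu\rfloor-1$. In this limit, for large $\mu$, Stirling's formula gives
$$\mathbb P[S=k]-e^\varepsilon\,\mathbb P[S+1=k]=\mathbb P[S=k]\Big(1-\frac{k}{r\mu}\Big)=e^{-\mu(1-r+r\ln r)+O(\ln\mu)},$$
and $1-r+r\ln r=t^2/2+O(t^3)$ as $t\to0$. This Poisson exponent also appears in [Shv26].

### 2.4 The numerical criterion

Criterion (2) refers to the fair coins of the mixture used in [BBGN19, DMKB19]. We introduce that mixture only to obtain $X$ and $Y$, and then reuse Lemma 1 and (3).

**Theorem 2.** *Suppose that $\lambda<p_j<1-\lambda$ for all $j$. For every $\varepsilon\ge0$, criterion (2) implies that $\mathcal M$ is $(\varepsilon,\delta)$-APKDP. For $\varepsilon\le1$, condition (1) implies (2).*

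*Proof.* Independently for each $j$, draw $x_j$ as a fair coin with probability $2\lambda$, and otherwise as a bit of mean $(p_j-\lambda)/(1-2\lambda)$. The numbers $X$ and $Y$ of fair coins showing $1$ and $0$ are distributed as in (2).

Condition on which bits are fair coins and on the values of the other bits. Then $S$ is $X$ plus a constant, and the fair coins have $U=Y/2$ and $V=X/2$. Apply Lemma 1 to them with $c=1/2$. Averaging over the conditioning, for each fixed set $A$, gives
$$\Delta_\varepsilon(S+1,S)\le\mathbb E\left[\Big(1-\frac{e^\varepsilon Y}{X+1}\Big)_+\right]\le\mathbb P[X+1\ge e^\varepsilon Y].$$

For the second claim, apply (3) to the fair coins, average, and use (4):
$$\mathbb E\big[e^{t(rX-Y)/2}\big]\le\mathbb E\big[(1-t^2/8)^{X+Y}\big]=(1-\lambda t^2/4)^m\le e^{-\varepsilon^2\lambda m/11}.$$
On the event $X+1\ge e^\varepsilon Y$, we have $t(rX-Y)/2\ge-tr/2\ge-\varepsilon/2$. Condition (1) gives $\varepsilon/2\le\varepsilon^2\lambda m/54$. Since $\frac1{11}-\frac1{54}>\frac1{14}$, Markov's inequality bounds the probability of this event by $e^{-\varepsilon^2\lambda m/14}\le\delta$. ∎

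## 3 Other mechanisms

### 3.1 Several candidates

The product form of Theorem 1 passes to histograms. This recovers Corollary 1 of [DMKB19] with the improved constant.

**Corollary 1.** *Let the records take values in $\{1,\dots,K\}$, each record taking each value with probability at least $\lambda$. For $\varepsilon\le1$, releasing the histogram is $(\varepsilon,e^{-\varepsilon^2\lambda(n-1)/11})$-APKDP.*

*Proof.* Fix two distinct values $a,a'$ for the target, and let $\alpha_j,\beta_j$ be their probabilities for record $j$. Condition on the set $J$ of non-target records with a value in $\{a,a'\}$, and on the values of the remaining non-target records.

The histogram is now a fixed function of the count of $a$. That count is $S+1$ or $S$, where $S$ is a sum of independent bits of means $\alpha_j/(\alpha_j+\beta_j)$, for $j\in J$. Each $j$ belongs to $J$ independently with probability $\alpha_j+\beta_j$. Averaging the product of Theorem 1 therefore gives the bound
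$$\prod_{j=1}^m\Big(1-\frac{t^2}{2}\cdot\frac{\alpha_j\beta_j}{\alpha_j+\beta_j}\Big)\le e^{-t^2\lambda m/4},$$
and (4) completes the proof. ∎

### 3.2 Thresholding

For binary records, let $\mathcal M_T$ return the count if it exceeds the integer $T$, and $\bot$ otherwise. Theorem 4 of [DMKB19] analyzes this mechanism by computing its privacy loss. A coupling gives the same $\delta$ with $\varepsilon=0$, and hence with every $\varepsilon\ge0$.

Assume $p_j<p<1$ for all $j$. For integers $s$ and $N\ge0$ with $pN<(1-p)s$, put
$$\tau(s,N)=\binom Nsp^s(1-p)^{N-s}\Big/\Big(1-\frac{pN}{(1-p)s}\Big).$$

**Proposition 1.** *Whenever the values of $\tau$ below are defined:*

1. *with no known records, $\mathcal M_T$ is $(0,\tau(T,n-1))$-APKDP;*
2. *with $k$ known records, $\mathcal M_T$ is $(0,\ \tau(b,k)+\tau(T-b,n-k-1))$-PPKDP.*

*Proof.* Let $S$ count all the non-target records, known or not. If $S<T$, both values of the target produce $\bot$. So the quantity in Definition 2 is at most $\mathbb P[S\ge T\mid B=\hat B]$, whose average is $\mathbb P[S\ge T]$. In the second case, $S\ge T$ requires at least $b$ ones among the known records or at least $T-b$ among the unknown ones.

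It remains to show that $N$ records contain at least $s$ ones with probability at most $\tau(s,N)$. Here we follow [DMKB19]. Raising every $p_j$ to $p$ can only increase this probability. For $s\le u\le N$, the ratio of the binomial probabilities at $u+1$ and $u$ is
$$\frac{p(N-u)}{(1-p)(u+1)}\le\frac{pN}{(1-p)s}<1,$$
and summing the geometric series gives $\tau(s,N)$. ∎

## 4 Conclusion

The privacy of an exact count follows from flipping one record and estimating one product. This gives the counting theorem of [DMKB19], with its numerical criterion corrected, and a stronger bound in terms of the variance alone. Independence enters this comparison through the identity $\pi(x)p_j=\pi(y)q_j$ and the factorization (3). It would be interesting to find substitutes for both when records are weakly correlated.
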